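# Tasks of All Sizes: Online Multi-Task Learning Beyond the Harmonic Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a sequence of tasks depend on the harmonic mean of the sample sizes, so the small tasks dictate the rate. We ask whether large tasks can make up for small ones. They cannot if the tasks may depend on the sizes. They can if the sizes are drawn independently of the tasks, even when the tasks are arbitrary and all count equally.

For every distribution of sizes, we determine the order of the minimax regret in the number of tasks and the number of hypotheses. If the sizes have a finite mean, the arithmetic mean replaces the harmonic one. If they follow a power law, the rate has phase transitions at the tail exponents 1, 1/2 and 1/4. Beyond the last one, the regret grows only as a fractional power of the logarithm of the number of tasks. One algorithm, DUET, attains all of these rates.

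## 1. Introduction

The tasks in a multi-task problem rarely have equal amounts of data. When tasks are users, products or languages, most come with a handful of examples and a few come with very many. One hopes that the latter will help the former.

Existing guarantees give little support to this hope. *Tasks Without Borders* (Anonymous, n.d.) introduces an online protocol in which the learner sees a sample from each task and is then charged its true risk on that task. Its algorithm, MTLAB, has average regret of order $1/\sqrt{n\bar m}$ after $n$ tasks, where $\bar m$ is the harmonic mean of the sample sizes. For equal sizes, $n\bar m$ is the total number of samples. But if every second task has a single example, then $\bar m<2$, however large the other tasks are. Recent bounds for unbalanced tasks share this dependence in their standard-rate form, unless the objective is changed to give large tasks more weight (Zakerinia & Lampert, 2025).

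In this work we keep the objective and ask how the optimal regret depends on the distribution of the sizes. Our only additional assumption is that the sizes are drawn independently of the tasks.

The main idea is a dichotomy. If the tasks agree on which hypothesis is better, the large tasks can speak for the small ones. If they disagree, the learner can beat any fixed hypothesis on the large tasks, because it sees their data before predicting. This gain pays for its errors elsewhere. We call the resulting method *DUET (duels with unbiased estimates across tasks)*.

Our first contribution is a high-probability regret bound of the same form as that of MTLAB, with the arithmetic mean in place of the harmonic mean. We also show that MTLAB does not achieve this for any learning rate. Our main contribution is a formula for the minimax regret under an arbitrary size distribution, with matching upper and lower bounds. Third, we evaluate the formula for power laws, where neither the harmonic mean nor the total number of samples gives the right answer in general.

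## 2. Multi-task learning with tasks of random size

We follow the protocol of (Anonymous, n.d.). The tasks $k_1,\dots,k_n$ share a hypothesis set $\mathcal H$. Task $k_t$ has a distribution $D_t$ over examples and a loss $\ell_t(h,z)\in[0,1]$. Its risk is $\mathrm{er}_t(h)=\mathbb E_{z\sim D_t}\,\ell_t(h,z)$. For a distribution $Q$ on $\mathcal H$, we write $\ell_t(Q,z)$ and $\mathrm{er}_t(Q)$ for the averages over $h\sim Q$.

At step $t$ the learner receives $\ell_t$ and an i.i.d. sample $S_t=(z_{t,1},\dots,z_{t,m_t})$ from $D_t$. It then outputs a distribution $\hat Q_t$. Its regret is

$$\mathcal R_n(Q)=\sum_{t=1}^n\big(\mathrm{er}_t(\hat Q_t)-\mathrm{er}_t(Q)\big).\tag{1}$$

The task sequence is arbitrary. If it is random, we condition on it.

Except in Theorem 1(a), **the sizes $m_t$ are i.i.d. from a known law $\pi$ on the positive integers, independently of the tasks.** Probabilities and expectations are over both sizes and samples. For $m\sim\pi$ we put

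$$p_i=\mathbb P(m\ge i),\qquad \mu_K=\mathbb E\min\{m,K\}.$$

### 2.1. The harmonic mean barrier

An improvement needs both the independence assumption and a new algorithm.

**Theorem 1.** *The following hold for binary classification with two hypotheses.*

*(a) Fix any sizes $m_1,\dots,m_n$, with harmonic mean $\bar m$. For every learner there are a task sequence and a hypothesis $h$ with $\mathbb E\,\mathcal R_n(h)\ge\frac18\sqrt{n/\bar m}$.*

*(b) For every $\pi$ and all large $n$, there are a sequence of identical tasks and a hypothesis $h$ such that MTLAB, run over all distributions with the uniform prior and any learning rate, has $\mathbb E\,\mathcal R_n(h)\ge\frac1{30}\sqrt{n\,\mathbb E[1/m]}$.*

### 2.2. Learning by duels

DUET is summarized in Figure 1. It maintains a distribution $Q_t$ and uses each dataset twice. To predict, it lets two draws from $Q_t$ compete on $S_t$. To update, it computes a score for each hypothesis, which estimates how much better that hypothesis is than $Q_t$. The score only has to be unbiased on average over the size of the task, which allows large tasks to carry most of the weight.

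> **Input:** prior $P$, learning rate $\eta$, link function $\phi$, rule for the weights $w_i$
>
> **Initialization:** $Q_1=P$
>
> **For** $t=1,\dots,n$:
>
> - **receive** $S_t$
> - **output** the distribution $\hat Q_t$ of the winner of the following duel. Draw $h,h'$ independently from $Q_t$. For each $i\le m_t$, draw an independent sign $\pm1$ with mean $\ell_t(h',z_{t,i})-\ell_t(h,z_{t,i})$. The winner is $h$ if the signs have a positive sum and $h'$ if they have a negative sum. A fair coin breaks ties.
> - **compute**, for each $h$, the differences $X_i=\ell_t(Q_t,z_{t,i})-\ell_t(h,z_{t,i})$ and the score $Y_t(h)=\sum_{i\le m_t}w_iX_i$
> - **set** $Q_{t+1}(dh)\propto\phi(\eta Y_t(h))\,Q_t(dh)$

*Figure 1.* DUET algorithm

The simplest rule gives equal weight to the first $K$ examples of every task.

**Theorem 2.** *Let $K\ge1$ be an integer and $0<\eta\le\mu_K/(48K)$. Run DUET with $\phi(y)=1/(1-y)$ and $w_i=\mathbf 1\{i\le K\}/\mu_K$. With probability at least $1-\delta$, uniformly over $Q$,*

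$$\mathcal R_n(Q)\le\frac{2\eta n}{\mu_K}+\frac{2\,\mathrm{KL}(Q|P)+3\log\frac3\delta}{\eta}.\tag{2}$$

**Corollary.** *Suppose $\mathbb Em<\infty$. Choose $K$ with $\mu_K\ge\frac12\mathbb Em$ and set $\eta=\sqrt{\mu_K/n}$. If $n\ge(48K)^2/\mu_K$, then with probability at least $1-\delta$, uniformly over $Q$,*

$$\frac1n\mathcal R_n(Q)\le\sqrt{\frac{2}{n\,\mathbb Em}}\Big(2+2\,\mathrm{KL}(Q|P)+3\log\frac3\delta\Big).\tag{3}$$

The rate is now set by the expected total number of samples, although a task with one example still counts as much in (1) as any other.

## 3. Minimax bounds

We now turn to the optimal regret for a general $\pi$. Let $\mathcal R_n^*(\pi,N)$ be the largest value of

$$\inf_{\text{learner}}\ \sup_{k_1,\dots,k_n}\ \max_{h\in\mathcal H}\ \mathbb E\,\mathcal R_n(h)$$

over learning problems with $|\mathcal H|\le N$.

A duel between two hypotheses whose risks differ by $\varepsilon$ gains, up to a constant factor,

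$$g(\varepsilon)=\varepsilon\,\mathbb E\min\{1,\varepsilon\sqrt m\},\qquad 0\le\varepsilon\le1.$$

The following quantity balances this gain against the information that the tasks provide.

**Definition 1.** *For $s\ge1$ and $R>0$ let*

$$a=R^2/s,\qquad v(\varepsilon)=a+R\,g(\varepsilon),\qquad f_\varepsilon(j)=\min\{a(e^{j\varepsilon^2}-1),\,v(\varepsilon)\}.$$

*We call $R$* admissible *for $s$ if*

$$\mathbb Ef_\varepsilon(m)\ge\varepsilon^2\quad\text{for all }\varepsilon\in[R/s,1].\tag{4}$$

*Let $\rho_\pi(s)$ be the infimum of the admissible values.*

The value $\sqrt s$ is always admissible, so $\rho_\pi(s)\le\sqrt s$.

To attain $\rho_\pi$ we let the weights adapt to the data. Small risk differences should be estimated from large tasks, where there is little noise. Large differences should be estimated from small tasks, which are frequent. With $T_i=X_1+\dots+X_i$, define

$$u_i=7\min\Big\{a\exp\Big(\frac{T_{i-1}^2}{8i}\Big),\ v(i^{-1/2})\Big\},\qquad w_i=\min\Big\{u_i,\ \frac{1-\sum_{j<i}p_jw_j}{p_i}\Big\},\tag{5}$$

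and $w_i=0$ if $p_i=0$. This rule has a budget of one and pays $p_iw_i$ for example $i$. It spends faster as evidence of a risk difference accumulates. We will show that $\sum_ip_iw_i=1$ along every infinite sequence of examples, which makes the score exactly unbiased.

**Theorem 3.** *Let $R\le s$ be admissible for $s$. Run DUET with $\phi(y)=e^y$, the weights (5) and $\eta=1/(16000R)$. For every task sequence and every $Q$,*

$$\mathbb E\,\mathcal R_n(Q)\le R\Big(16000\,\mathrm{KL}(Q|P)+\frac{n}{16s}\Big).\tag{6}$$

Our main result is that this is optimal. Let $c_\pi$ be the largest $\varepsilon\in(0,1]$ with $g(\varepsilon)\le\varepsilon/4$. This constant is controlled by the typical task size: if $\mathbb P(m>M)\le\frac18$, then $c_\pi\ge1/(8\sqrt M)$.

**Theorem 4.** *Let $N\ge2$, $d=\lfloor\log_2N\rfloor\le n$ and $s=\lfloor n/d\rfloor$. For every $\pi$,*

$$\frac{c_\pi}{2048}\,d\,\rho_\pi(s)\ \le\ \mathcal R^*_n(\pi,N)\ \le\ 23000\,d\,\rho_\pi(s).\tag{7}$$

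*If $\mathbb Em<\infty$ and $s$ exceeds a threshold depending only on $\pi$, then $\mathcal R_n^*(\pi,N)$ is within universal constant factors of $\sqrt{n\log N/\mathbb Em}$.*

We have not optimized the constants. For power laws the formula can be evaluated completely. Below, $\asymp$ and $\lesssim$ hide constants that depend only on $\pi$.

**Theorem 5.** *If $p_i\asymp i^{-\alpha}$, then for large $s$ the order of $\rho_\pi(s)$ is as follows.*

| tail exponent | order of $\rho_\pi(s)$ |
|---|---|
| $\alpha>1$ | $s^{1/2}$ |
| $\alpha=1$ | $(s/\log s)^{1/2}$ |
| $1/2<\alpha<1$ | $s^{\alpha/(1+\alpha)}$ |
| $\alpha=1/2$ | $(s/\log s)^{1/3}$ |
| $1/4<\alpha<1/2$ | $s^{(4\alpha-1)/(6\alpha)}$ |
| $0<\alpha\le1/4$ | $(\log s)^\alpha$ |

For comparison, take $N=2$, so that $s=n$. By Theorem 1(b), MTLAB has worst-case regret of order at least $\sqrt n$ in every row. For $\alpha<1$ the total number of samples is typically of order $n^{1/\alpha}$, which would suggest regret $n^{1-1/(2\alpha)}$. The minimax regret lies strictly between these two rates.

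The last two transitions have different causes. Below $\alpha=1/2$, most of the gain from duels comes from rare large tasks. Below $\alpha=1/4$, the hardest sequences hide a few tasks with a constant risk gap among many with no gap, and recognizing such a task takes about $\log n$ examples.

## 4. Conclusion

When sample sizes carry no information about the tasks, the harmonic mean is not the right measure of the available data. We identified the quantity that replaces it for every size distribution, and gave an algorithm that attains it.

Three limitations remain. The algorithm uses $\pi$. The optimal bound for general $\pi$ is proved in expectation, while the high-probability bound covers only the simpler weights. Finally, the general lower bound contains the factor $c_\pi$, so (7) is tight in $n$ and $N$ for each $\pi$, but we do not claim tightness uniformly over $\pi$.

## References

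Anonymous. Tasks without borders: A new approach to online multi-task learning. Manuscript, n.d.

Audibert, J.-Y. and Bubeck, S. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.

Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., and Munagala, K. Online learning and bandits with queried hints. In *ITCS*, 2023.

Di Gregorio, S., Gupta, A., Leonardi, S., and Russo, M. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

Guan, Y. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.

Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. In *ICML*, 2014.

Resler, A. and Mansour, Y. Adversarial online learning with noise. In *ICML*, 2019.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

Russo, M., Celli, A., Colini Baldeschi, R., Fusco, F., Haimovich, D., Karamshuk, D., Leonardi, S., and Tax, N. Online learning with sublinear best-action queries. In *NeurIPS*, 2024.

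Zakerinia, H. and Lampert, C. H. Fast rate bounds for multi-task and meta-learning with different sample sizes. In *NeurIPS*, 2025.

---

# Supplementary material

## Related work

The harmonic mean already appears in the PAC-Bayesian bounds of Pentina & Lampert (2014). Zakerinia & Lampert (2025) prove fast-rate generalization bounds for unbalanced tasks. The standard-rate consequences involve the harmonic mean when tasks count equally, and the total sample size when tasks are weighted by their sizes. Those results bound deviations of empirical risks for fixed sizes, whereas ours bound the regret for random sizes.

The closest techniques come from online learning with queries. The idea of playing the better of two draws from exponential weights is due to Bhaskara et al. (2023), who obtain regret $O(\log N)$ from one exact comparison per round. Di Gregorio et al. (2026) study a limited number of noisy probes. Guan (2026) uses the gain from two probes to offset the variance of centered loss estimates in bandits.

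Russo et al. (2024) consider, among other models, a learner that is told the best action in a fraction $p$ of the rounds and gets no feedback in the others. For a fixed number of actions they prove the rate $\min\{\sqrt{n/p},p^{-2}\}$. This is analogous to tasks of size either zero or infinity, and our lower bound uses a three-point distribution of gaps like theirs. With finite samples, the accuracy of a comparison depends on the unknown gap. Handling all gaps at once is what requires the weights (5), and it is the source of the new rates.

Resler & Mansour (2019) study feedback with a random noise level that arrives after the action is chosen. In our problem, a learner that predicts before seeing $S_t$ has worst-case regret $\Omega(\sqrt n)$ for every $\pi$, by the usual lower bound for expert advice.

Correcting a randomly truncated sum by survival probabilities is a standard debiasing device (Rhee & Glynn, 2015). The link $1/(1-y)$ in Theorem 2 follows the biased estimates of Audibert & Bubeck (2010).

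## Examples

**Two task sizes.** Let $m$ equal $1$ or $M$ with equal probability. Theorem 2 applies with $K=M$ and $\eta=1/96$. For all $n\le M$ it gives regret $O(1+\mathrm{KL}(Q|P)+\log\frac1\delta)$, although about half of the tasks have one example. The harmonic-mean guarantee is of order $\sqrt n$.

**Finite hypothesis sets.** Suppose $p_i$ and $g(i^{-1/2})$ are tabulated. The score of a hypothesis is then computed in one pass, keeping $T_i$, the remaining budget and the partial score. A task costs $O(Nm_t)$ operations, and so does a draw from $\hat Q_t$.

## Proofs

**Lemma S1** (standard facts).

*(a) (Donsker–Varadhan) $\mathbb E_Qf\le\mathrm{KL}(Q|P)+\log\mathbb E_Pe^f$ for bounded $f$.*

*(b) (Hoeffding) If $X\in[-1,1]$ has mean $\theta$, then $\mathbb Ee^{\lambda(X-\theta)}\le e^{\lambda^2/2}$ for all real $\lambda$.*

*(c) (Ville) The supremum of a nonnegative supermartingale started at $1$ is at least $y$ with probability at most $1/y$.*

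*(d) For discrete distributions, $\mathrm{TV}(F,F')^2\le1-(\sum\sqrt{FF'})^2$ and $2\,\mathrm{TV}(F,F')^2\le\mathrm{KL}(F|F')\le\chi^2(F|F')$.*

Let $\mathbb E_t$ denote expectation given the first $t-1$ datasets. Put

$$\theta_t(h)=\mathrm{er}_t(Q_t)-\mathrm{er}_t(h),\qquad G_t=\mathrm{er}_t(Q_t)-\mathrm{er}_t(\hat Q_t),\qquad Z_t=\mathbb E_{Q_t}\phi(\eta Y_t).$$

Then $\mathbb E_{Q_t}\theta_t=0$ and $\prod_tZ_t=\mathbb E_P\prod_t\phi(\eta Y_t)$. From (1) and Lemma S1(a),

$$\mathcal R_n(Q)=\sum_t(\mathbb E_Q\theta_t-G_t),\qquad \sum_t\mathbb E_Q\log\phi(\eta Y_t)\le\mathrm{KL}(Q|P)+\sum_t\log Z_t.\tag{8}$$

**Lemma S2.** *$\mathbb E_tG_t\ge\frac1{16}\mathbb E_{Q_t}\,g(|\theta_t|)$ and $G_t^2\le\mathbb E_{Q_t}\theta_t^2$.*

*Proof.* Let $T$ be a sum of $m$ independent signs with mean $\varepsilon$, where $0\le\varepsilon\le1/(2\sqrt m)$. Changing measure to fair signs gives

$$\mathbb E_\varepsilon\,\mathrm{sgn}(T)=(1-\varepsilon^2)^{m/2}\,\mathbb E_0\sinh(|T|\operatorname{artanh}\varepsilon)\ge\sqrt{3/4}\ \varepsilon\,\mathbb E_0|T|\ge\tfrac12\varepsilon\sqrt m.$$

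Here we used $\mathbb E_0|T|\ge(\mathbb E_0T^2)^{3/2}/(\mathbb E_0T^4)^{1/2}\ge\sqrt{m/3}$. The left side is nondecreasing in $\varepsilon$, so it is at least $\frac14\min\{1,\varepsilon\sqrt m\}$ for all $\varepsilon\in[0,1]$.

Given $h,h'$ and $m_t$, the signs in the duel are i.i.d. with mean $\vartheta=\mathrm{er}_t(h')-\mathrm{er}_t(h)$. The expected risk of the winner is the average of the two risks minus $\frac12\vartheta\,\mathbb E\,\mathrm{sgn}(T)$. Hence $\mathbb E_tG_t\ge\frac18\mathbb E_{h,h'}\,g(|\vartheta|)$.

The function $y\mapsto\mathbb E\frac{y^2\sqrt m}{1+|y|\sqrt m}$ is convex and lies between $\frac12g(|y|)$ and $g(|y|)$. Jensen's inequality over $h'$ gives the first claim.

For the second, the density $r=d\hat Q_t/dQ_t$ lies in $[0,2]$, and $G_t=\mathbb E_{Q_t}[(r-1)\theta_t]$. □

*Proof of Theorem 2.* Let $\Lambda=K/\mu_K\ge1$ and $\nu_t=\mathbb E_{Q_t}\theta_t^2$. For each $h$,

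$$|Y_t|\le\Lambda,\qquad\mathbb E_tY_t=\theta_t,\qquad\mathbb E_tY_t^2\le\frac{\mu_K+\theta_t^2\,\mathbb E\min\{m,K\}^2}{\mu_K^2}\le\frac1{\mu_K}+\Lambda\theta_t^2.$$

For $|y|\le\frac12$ we have $\phi(y)\le1+y+2y^2$ and $e^y\le1+y+y^2$. With Lemma S2 and $g(\varepsilon)\ge\varepsilon^2$, this gives

$$\mathbb E_tZ_t\le e^{2\eta^2(1/\mu_K+\Lambda\nu_t)},\qquad\mathbb E_te^{-\eta G_t}\le e^{(\eta^2-\eta/16)\nu_t},\qquad\mathbb E_t\frac{e^{\eta\theta_t}}{\phi(\eta Y_t)}=e^{\eta\theta_t}(1-\eta\theta_t)\le1.$$

Each inequality yields a product supermartingale, and we average the third over $h\sim P$. Let $L=\log\frac3\delta$. By Markov's inequality and Lemma S1(a), with probability at least $1-\delta$ the following hold for all $Q$:

$$\sum_t\log Z_t\le\frac{2\eta^2n}{\mu_K}+2\eta^2\Lambda\sum_t\nu_t+L,\qquad-\eta\sum_tG_t\le\Big(\eta^2-\frac\eta{16}\Big)\sum_t\nu_t+L,$$

$$\eta\sum_t\mathbb E_Q\theta_t\le\sum_t\mathbb E_Q\log\phi(\eta Y_t)+\mathrm{KL}(Q|P)+L.$$

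Combine these with (8). The coefficient of $\sum_t\nu_t$ is at most $3\Lambda\eta^2-\eta/16\le0$, which proves (2). The corollary follows by substitution. □

We will use some immediate consequences of Definition 1. The function $v$ is nondecreasing and $v(\varepsilon)/\varepsilon^2$ is nonincreasing. With $\varepsilon_0=R/s$ we have $a=R\varepsilon_0$. Since $g(\varepsilon)\le\varepsilon$, for $R\le s$ it follows that

$$v(\varepsilon)\le2R\varepsilon\quad\text{on }[\varepsilon_0,1],\qquad v(\varepsilon_0)\le2a.\tag{9}$$

If $R$ is also admissible, then $v(\varepsilon)\ge\varepsilon^2$ on $[\varepsilon_0,1]$, and so $R\ge\frac12$.

**Theorem S1.** *Let $R\le s$ be admissible. Let $X_1,X_2,\dots\in[-1,1]$ be i.i.d. with mean $\theta$ and independent of $m\sim\pi$. With the weights (5), the score $Y=\sum_{i\le m}w_iX_i$ is bounded and $\mathbb EY=\theta$. For $0<\eta\le1/(1024R)$,*

$$\mathbb Ee^{\eta Y}\le1+\eta\theta+1000\,\eta^2v(|\theta|).$$

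*Proof.* Note that $u_i\ge7a$ and, by induction,

$$\sum_{i\le j}p_iw_i=\min\Big\{1,\sum_{i\le j}p_iu_i\Big\}.\tag{10}$$

Put $\bar W=\sum_{i\ge1}w_i$ and $\bar V=\sum_{i\ge1}w_i^2$.

*Step 1: the budget is spent.* Fix the sequence $X$. Call $\varepsilon\in[\varepsilon_0,1]$ *visible* if either $\varepsilon=\varepsilon_0$ or

$$T_{i-1}^2/(8i)\ge2i\varepsilon^2-1\quad\text{for all }i\ge1.\tag{11}$$

We claim that a visible $\varepsilon$ satisfies

$$\sum_{i\le j}u_i\ge2f_\varepsilon(j)/\varepsilon^2\quad\text{for all }j.\tag{12}$$

There are three cases.

- If $j\varepsilon^2\le2$, then $f_\varepsilon(j)\le3.2\,aj\varepsilon^2$, while the sum is at least $7aj$.
- If $j\varepsilon^2>2$ and $\varepsilon=\varepsilon_0$, then $f_\varepsilon(j)\le2a$, while the sum is at least $14a/\varepsilon^2$.
- If $j\varepsilon^2>2$ and (11) holds, each $i\in[j/2,j]$ has $i^{-1/2}<\varepsilon$, so $v(i^{-1/2})\ge v(\varepsilon)/(j\varepsilon^2)$. These indices contribute at least
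$$\frac{7j}2\min\Big\{ae^{j\varepsilon^2-1},\frac{v(\varepsilon)}{j\varepsilon^2}\Big\}\ge\frac2{\varepsilon^2}\min\{ae^{j\varepsilon^2},v(\varepsilon)\}.$$

Let $J$ be the largest index with $p_J\ge\varepsilon^2/(2v(\varepsilon))$. It exists because $p_1=1$ and $p_i\to0$. By (12) and (4),

$$\sum_{i\le J}p_iu_i=\mathbb E_m\sum_{i\le\min\{m,J\}}u_i\ge\frac2{\varepsilon^2}\,\mathbb E[f_\varepsilon(m);\,m\le J]\ge\frac2{\varepsilon^2}\big(\varepsilon^2-v(\varepsilon)p_{J+1}\big)\ge1.$$

By (10), $w_i=0$ for $i>J$, and

$$\sum_ip_iw_i=1,\qquad\bar W\le1/p_J\le2v(\varepsilon)/\varepsilon^2.\tag{13}$$

The value $\varepsilon_0$ is always visible. Hence $|Y|\le\bar W\le4s$, and the weights vanish beyond a deterministic index. Since $w_i$ depends only on $X_1,\dots,X_{i-1}$, we get $\mathbb EY=\theta\,\mathbb E\sum_ip_iw_i=\theta$.

*Step 2: the total weight.* Let $\zeta=\sup_{i\ge0}(i\theta^2/2-\theta T_i)$. By Lemma S1(b), $\exp(i\theta^2/2-\theta T_i)$ is a supermartingale, so $\mathbb P(\zeta\ge y)\le e^{-y}$.

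Suppose $\theta\ne0$ and put $\lambda=1/(\zeta+8)$. We have $\theta T_{i-1}\ge i\theta^2/2-1/\lambda$. The AM–GM inequality then gives

$$\frac{T_{i-1}^2}{8i}\ge\lambda\theta T_{i-1}-2i\lambda^2\theta^2\ge i\lambda\theta^2\Big(\frac12-2\lambda\Big)-1\ge\frac{i\lambda\theta^2}4-1.$$

Thus (11) holds for $\varepsilon_1=|\theta|\sqrt{\lambda/8}$, and $\max\{\varepsilon_0,\varepsilon_1\}$ is visible. By (13) and monotonicity, $\bar W\le2v(\varepsilon_1)/\varepsilon_1^2$. Therefore

$$\theta^2\bar W\le16(\zeta+8)\,v(|\theta|),\qquad|\theta|\bar W\le32(\zeta+8)R.\tag{14}$$

The second bound follows from the first and (9) if $|\theta|\ge\varepsilon_0$, and from $\bar W\le4s$ otherwise. Both are trivial for $\theta=0$.

*Step 3: the squared weights.* We show that

$$\bar V\le121R^2,\qquad\mathbb E\sum_ip_iw_i^2\le28\,v(|\theta|).\tag{15}$$

Let $e_i=\mathbb E[\sqrt m;\,m<i]/i$. Then $g(i^{-1/2})\le p_i+e_i$ and

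$$\sum_ie_i^2\le\mathbb E\Big[m\sum_{i>m}i^{-2}\Big]\le1.$$

Using $w_i\le7v(i^{-1/2})$, $a\bar W\le4R^2$, the Cauchy–Schwarz inequality and $R\ge\frac12$, we get

$$\bar V\le7\sum_iw_i(a+Rp_i+Re_i)\le42R^2+7R\sqrt{\bar V}.$$

Hence $\sqrt{\bar V}\le11R$.

For the second bound, the indices with $i\theta^2\ge1$ have $w_i\le7v(|\theta|)$, so they contribute at most $7v(|\theta|)$. For the other indices, let $w_i^0$ be the deterministic weights obtained by replacing every $u_i$ with $7a$. By (10), their remaining budget is never smaller than the actual one. Thus $w_i\le w_i^0\exp(T_{i-1}^2/(8i))$.

Let $\gamma$ be standard normal and $y=(i-1)\theta/\sqrt{2i}$. When $i\theta^2<1$ we have $y^2\le\frac12$, and Lemma S1(b) gives

$$\mathbb Ee^{T_{i-1}^2/(4i)}=\mathbb Ee^{\gamma T_{i-1}/\sqrt{2i}}\le\mathbb Ee^{\gamma y+\gamma^2/4}=\sqrt2\,e^{y^2}<3.$$

These indices therefore contribute at most $3\sum_ip_i(w_i^0)^2\le21a$, which proves (15).

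*Step 4: the exponential moment.* Let

$$W=\sum_{i\le m}w_i,\qquad V=\sum_{i\le m}w_i^2,\qquad U=\sum_{i\le m}w_i(X_i-\theta).$$

Since $Y=U+\theta W$, convexity gives

$$e^{\eta Y}\le\tfrac12e^{2\eta U-2\eta^2V}+\tfrac14e^{4\eta^2V}+\tfrac14e^{4\eta\theta W}.\tag{16}$$

The first exponential has mean at most one, by Lemma S1(b) applied successively, given $m$.

For the second, (15) gives $4\eta^2V\le1$, so its mean is at most $1+8\eta^2\,\mathbb EV\le1+224\,\eta^2v(|\theta|)$.

For the third, let $z=4\eta\theta W$. By (14),

$$|z|\le1+\zeta/8,\qquad z^2\le256\,\eta^2(\zeta+8)\,v(|\theta|)\,W.$$

By (13), $\mathbb E[W\mid X]=1$. The tail bound on $\zeta$ gives $\mathbb E[(\zeta+8)e^{1+\zeta/8}]\le e(\frac{64}{49}+\frac{64}7)<29$. From $e^z\le1+z+\frac12z^2e^{|z|}$ we obtain

$$\mathbb Ee^z\le1+4\eta\theta+3712\,\eta^2v(|\theta|).$$

Inserting the three bounds into (16) finishes the proof. □

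*Proof of Theorem 3.* Given the past, Theorem S1 applies to $Y_t(h)$ for each $h$, with $\theta=\theta_t(h)$. Averaging over $Q_t$ and using Lemma S2,

$$\frac1\eta\,\mathbb E_t\log Z_t\le\frac{\mathbb E_tZ_t-1}\eta\le1000\,\eta\big(a+R\,\mathbb E_{Q_t}g(|\theta_t|)\big)\le\frac R{16s}+\mathbb E_tG_t.$$

Now take expectations in (8), using $\log\phi(\eta Y_t)=\eta Y_t$ and $\mathbb E_tY_t=\theta_t$. The terms $\mathbb EG_t$ cancel, and (6) remains. □

For the lower bounds we use *coin tasks*. There is one input, the two hypotheses predict $+1$ and $-1$, and the loss is the zero-one loss. The label in task $t$ is a sign, whose mean we now denote by $\theta_t$. If $A_t\in[-1,1]$ is the mean prediction of $\hat Q_t$, then for $\sigma\in\{\pm1\}$,

$$\mathcal R_n(\sigma)=\tfrac12\sum_t(\sigma-A_t)\theta_t.\tag{17}$$

**Lemma S3.** *Two sequences of independent signs with means $(\varepsilon_j)$ and $(-\varepsilon_j)$ are at total variation distance at most $(\sum_j\varepsilon_j^2)^{1/2}$. Consequently, let $\sigma$ be a fair sign and $\theta_t=\sigma\varepsilon_t$ with deterministic $\varepsilon_t\ge0$. If $\mathbb E\sum_tm_t\varepsilon_t^2\le\frac14$, every learner has $\mathbb E\,\mathcal R_n(\sigma)\ge\frac14\sum_t\varepsilon_t$.*

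*Proof.* By Lemma S1(d), the squared distance is at most $1-\prod_j(1-\varepsilon_j^2)\le\sum_j\varepsilon_j^2$. Conditioning on the sizes and using Jensen's inequality, the laws of the data under $\sigma=\pm1$ are at distance at most $\frac12$. Thus $\mathbb E[\sigma A_t]\le\frac12$, and (17) applies. □

*Proof of Theorem 1.* (a) Apply Lemma S3 with $\varepsilon_t=\sqrt{\bar m/n}\,/(2m_t)$ and choose the worse value of $\sigma$.

(b) Let $\kappa=\mathbb E[1/m]$ and give every coin task the mean $\theta=\sqrt{\kappa/n}$. Over all distributions, MTLAB multiplies the weight of $h$ by $\exp(-\eta\,\ell_t(h,z_{t,i})/m_t)$ after each example. It outputs the average of the distributions obtained within the task.

Let $\bar y_j$ be the average label of task $j$. If $\sum_{j<t}\bar y_j\le-1$, then every distribution within task $t$ puts mass at least $\frac12$ on the hypothesis $-1$, whatever $\eta$ is. The task then contributes at least $\theta/2$ to $\mathcal R_n(+1)$.

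The $\bar y_j$ are i.i.d. and bounded, with mean $\theta$ and variance $(1-\theta^2)\kappa$. By the Berry–Esseen theorem, the event has probability at least $\Phi(-1)-o(1)>0.15$, uniformly over $t>n/2$, where $\Phi$ is the standard normal distribution function. No task contributes negative regret. The expected regret is therefore at least $0.15\,n\theta/4\ge\sqrt{n\kappa}/30$. □

**Theorem S2.** *For every integer $s\ge1$ and every $0<R<\rho_\pi(s)$, there is a joint distribution of a sign $\sigma$ and $s$ coin tasks, independent of the sizes, under which every learner has $\mathbb E\,\mathcal R_s(\sigma)\ge c_\pi R/2048$.*

*Proof.* Since $R$ is not admissible, some $\varepsilon\in[R/s,1]$ has $\mathbb Ef_\varepsilon(m)<\varepsilon^2$. Write $v=v(\varepsilon)$ and set

$$\beta=\min\{\varepsilon,c_\pi\},\qquad q=\frac a{128v},\qquad b=\min\Big\{1,\frac{4v}{R\varepsilon}\Big\}.$$

By (9), and because $g(y)/y$ is nondecreasing,

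$$\beta\ge c_\pi\varepsilon,\qquad\frac a{256R\varepsilon}\le qb\le\frac a{32R\varepsilon},\qquad\frac{g(\beta)}\beta\le\frac b4.\tag{18}$$

Draw a fair sign $\sigma$. Given $\sigma$, let the $\theta_t$ be i.i.d., equal to $\pm\beta$ with probability $\frac q2(1\pm\sigma b)$ and to $0$ otherwise.

We first show that the past reveals little about $\sigma$. Let $B_\theta$ be the law of $m$ independent signs with mean $\theta$. Given its size $m$, a dataset has law

$$F_\sigma=\bar F+\tfrac12\sigma qb\,(B_\beta-B_{-\beta}),\qquad\bar F=(1-q)B_0+\tfrac q2(B_\beta+B_{-\beta}).$$

A direct computation gives

$$\sum\frac{(B_\beta-B_{-\beta})^2}{B_0}=2\big[(1+\beta^2)^m-(1-\beta^2)^m\big]\le4(e^{m\varepsilon^2}-1).$$

Since $\bar F\ge\frac12B_0$ and $\bar F\ge\frac q2(B_\beta+B_{-\beta})$, it follows that

$$\sum\frac{(B_\beta-B_{-\beta})^2}{\bar F}\le\min\Big\{8(e^{m\varepsilon^2}-1),\frac4q\Big\}\le\frac{512}a\,f_\varepsilon(m).$$

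Averaging over $m$ and using (18), the joint laws of size and data satisfy

$$\chi^2(F_\sigma|\bar F)\le128\,q^2b^2\varepsilon^2/a\le1/(8s).$$

By Lemma S1(d) and the additivity of KL, the law of up to $s$ datasets under either sign is within total variation distance $\frac14$ of the corresponding power of $\bar F$. The two laws are thus within $\frac12$ of each other.

Next we bound what the learner gains from the current dataset. Let $A^\pm$ be the conditional expectation of $A_t$ given the past data and $\theta_t=\pm\beta$. These are functions of the past data alone, and

$$\mathbb E[A_t\theta_t]=\frac{q\beta}2\Big(\mathbb E[A^+-A^-]+b\,\mathbb E[\sigma(A^++A^-)]\Big).$$

By Lemma S3 and (18), $A^+-A^-\le2g(\beta)/\beta\le b/2$. By the bound on the past, $\mathbb E[\sigma(A^++A^-)]\le1$. Hence $\mathbb E[A_t\theta_t]\le\frac34qb\beta$, while $\mathbb E[\sigma\theta_t]=qb\beta$. Now (17) and (18) give

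$$\mathbb E\,\mathcal R_s(\sigma)\ge\frac{sqb\beta}8\ge\frac{c_\pi R}{2048}.\qquad\square$$

*Proof of Theorem 5.* For fixed $s$ let

$$I(R)=\inf_{\varepsilon\in[R/s,1]}\mathbb Ef_\varepsilon(m)/\varepsilon^2,$$

so that $R$ is admissible exactly when $I(R)\ge1$. For $\lambda\ge1$ we have $I(\lambda R)\ge\lambda I(R)$. Therefore

$$1/\lambda\le I(R)\le\lambda\quad\Longrightarrow\quad R/\lambda\le\rho_\pi(s)\le\lambda R.\tag{19}$$

It suffices to find, in each case, an $R$ with $I(R)\asymp1$.

*The cases $\alpha\ge1$.* We have $f_\varepsilon(m)\ge\varepsilon^2\min\{am,R\}$ for every $\varepsilon$. By (9), also $f_{\varepsilon_0}(m)\le2a\min\{m\varepsilon_0^2,1\}$. Hence

$$a\,\mu_{s/R}\le I(R)\le2a\,\mu_{(s/R)^2}.$$

For any $\pi$ with a finite mean, the choice $R=\sqrt{s/\mathbb Em}$ gives $\frac12\le I(R)\le2$ for large $s$. Thus

$$\tfrac12\sqrt{s/\mathbb Em}\le\rho_\pi(s)\le2\sqrt{s/\mathbb Em}\quad\text{for large }s.\tag{20}$$

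This covers $\alpha>1$. For $\alpha=1$ we have $\mu_K\asymp\log K$ for $K\ge2$, and $R=\sqrt{s/\log s}$ gives $I(R)\asymp1$.

*Preparation for $\alpha<1$.* Let $L=\log(1+v(\varepsilon)/a)\ge\log2$. Then

$$v(\varepsilon)\,\mathbb P(m\varepsilon^2\ge L)\le\mathbb Ef_\varepsilon(m)=a\int_0^Le^y\,\mathbb P(m\varepsilon^2>y)\,dy\lesssim a\,\varepsilon^{2\alpha}e^LL^{-\alpha}.$$

Both ends have order $v(\varepsilon)(\varepsilon^2/L)^\alpha$, so

$$I(R)\asymp\inf_{\varepsilon\in[R/s,1]}\Psi(\varepsilon),\qquad\Psi(\varepsilon)=v(\varepsilon)\,\varepsilon^{2\alpha-2}L^{-\alpha}.$$

Moreover,

$$g(\varepsilon)=\varepsilon^2\int_0^{1/\varepsilon}\mathbb P(\sqrt m>y)\,dy\asymp\begin{cases}\varepsilon^{1+2\alpha},&\alpha<1/2,\\ \varepsilon^2\log(e/\varepsilon),&\alpha=1/2,\\ \varepsilon^2,&\alpha>1/2.\end{cases}\tag{21}$$

*The case $\alpha\le1/4$.* Take $R=(\log s)^\alpha$. For every $\varepsilon$ we have $L\lesssim\log s$ and $v(\varepsilon)\gtrsim R\varepsilon^{1+2\alpha}\ge R\varepsilon^{2-2\alpha}$, so $\Psi\gtrsim1$. At $\varepsilon=1$ we have $v\asymp R$ and $L\asymp\log s$, so $\Psi(1)\asymp1$.

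*The case $1/4<\alpha<1$.* The function $g(\varepsilon)/\varepsilon^{1-\alpha}$ increases continuously from $0$ to $1$. Let $\varepsilon_*$ be the point where it equals $s^{-1/2}$, and take

$$R=s\,g(\varepsilon_*)=\sqrt s\,\varepsilon_*^{1-\alpha}.$$

Then $R/s\le\varepsilon_*$ and $a=Rg(\varepsilon_*)=\varepsilon_*^{2-2\alpha}$. For $\varepsilon=\lambda\varepsilon_*$ and $r=g(\varepsilon)/g(\varepsilon_*)$,

$$\Psi(\varepsilon)=\lambda^{2\alpha-2}\,\frac{1+r}{\log^\alpha(2+r)}.$$

This has order one at $\lambda=1$. It is bounded below for $\lambda\le1$, where $r\le1$. For $\lambda\ge1$, (21) gives $\lambda^{3/2}\lesssim r\lesssim\lambda^2$. Since $3/2>2-2\alpha$, it is bounded below there as well. Hence $I(R)\asymp1$.

Finally, by (21), $\varepsilon_*$ has order $s^{-1/(6\alpha)}$ for $\alpha<\frac12$, order $s^{-1/3}(\log s)^{-2/3}$ for $\alpha=\frac12$, and order $s^{-1/(2+2\alpha)}$ for $\alpha>\frac12$. Substituting into $R$ gives the three remaining rows. □

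*Proof of Theorem 4.* For the upper bound, apply Theorem 3 with the uniform prior and admissible values $R\le s$ tending to $\rho_\pi(s)$. Use $\log N\le1.4\,d$ and $n/s\le2d$.

For the lower bound, take the inputs $\{1,\dots,d\}$ and $\mathcal H=\{\pm1\}^d$. Form $d$ blocks of $s$ tasks. In block $j$, place an independent copy of the construction from Theorem S2 on input $j$, with sign $\sigma_j$. Give any leftover tasks label mean zero.

The earlier blocks are independent of the current one, so they only act as internal randomness of the learner. The expected regret against $h=(\sigma_1,\dots,\sigma_d)$ is therefore at least $dc_\pi R/2048$. Since the tasks and signs are independent of the sizes, some fixed task sequence and fixed $h$ attain this bound. Letting $R\uparrow\rho_\pi(s)$ proves (7).

If $\mathbb Em<\infty$, use Lemma S3 in each block instead, with $\varepsilon_t=1/(2\sqrt{s\,\mathbb Em})$. This gives $\mathcal R_n^*\ge\frac d8\sqrt{s/\mathbb Em}$. For large $s$, (7) and (20) give $\mathcal R_n^*\le46000\,d\sqrt{s/\mathbb Em}$. Since $d\sqrt s$ is within universal constant factors of $\sqrt{n\log N}$, the last statement follows. □
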